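# First-order algorithms for nonsmooth robust optimization: trading memory for oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient method of Postek and Shtern solves a robust problem with $m$ Lipschitz convex-concave constraints to accuracy $\epsilon$ with $O(m/\epsilon^2)$ evaluations of single constraints. It stores a scenario in $\mathbb R^d$ for every constraint, although only the decision $x\in\mathbb R^n$ is asked for. We show that this storage is unavoidable when $n$ and $d$ exceed fixed polynomials in $1/\epsilon$ and $\log m$. With $bmd$ bits of memory, a deterministic first-order algorithm needs $\Omega(m\,4^{-b}(1+b)^{-4}\epsilon^{-3})$ evaluations. If $m$ is at most a small multiple of $\epsilon^{-2}$, a randomized one needs $\Omega(m\epsilon^{-2}+\sqrt m\,4^{-b}(1+b)^{-4}\epsilon^{-3})$. We also give algorithms that use $O((mn+d)\log(m/\epsilon))$ bits besides the scenarios. When this overhead is at most $md$, the randomized bound is tight up to the factor $(1+b)^4$ for all $b\ge1$, and the deterministic complexity with $md$ bits is $\Theta(m/\epsilon^3)$.

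## 1. Introduction

Robust optimization (RO) seeks a decision that satisfies its constraints for all parameter values in given uncertainty sets:

$$
\min_{x\in X}\ c^\top x\qquad\text{s.t.}\qquad f_i(x):=\max_{z\in Z^i}g_i(x,z)\le0,\quad i\in[m],\tag{1}
$$

where $X\subset\mathbb R^n$, $Z^i\subset\mathbb R^d$, and each $g_i$ is convex-concave. A solution consists of $n$ numbers, whereas nature's reply to it consists of $md$ numbers. This paper asks how much of that reply an algorithm has to remember.

**Existing methods.** First-order methods for (1) were developed to avoid the large problems created by robust counterparts and cutting planes. Ben-Tal et al. (2015) and Ho-Nguyen and Kılınç-Karzan (2018) update one scenario per constraint by online learning. Postek and Shtern (2021) lift each scenario and its multiplier to a vector in $\mathbb R^{d+1}$, which makes the Lagrangian convex-concave. They then apply the subgradient saddle-point method (SGSP) of Nedić and Ozdaglar (2009). For Lipschitz constraints this takes $O(\epsilon^{-2})$ iterations, each of which evaluates all $m$ constraints.

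These methods still store order $md$ numbers. The obvious way to store only order $n+d$ numbers is to recompute each worst-case scenario at every step in $x$. With a first-order oracle this takes $O(m\epsilon^{-4})$ evaluations.

**Known memory bounds.** Woodworth and Srebro (2019) formalized convex minimization with bounded memory. Lower bounds for minimization and feasibility were obtained by Marsden et al. (2022), Blanchard et al. (2023), Chen and Peng (2023), Blanchard (2024), Menart et al. (2026), and Yu and Blanchard (2026). These trade-offs arise when the dimension is below $\epsilon^{-2}$. In higher dimension there is none, because the subgradient method is optimal in oracle calls and needs only as much memory as its output.

**Research questions.**

1. *Can the $O(\epsilon^{-2})$ rate for (1) be kept without storing a scenario for each constraint?*
2. *If not, how many oracle calls does each bit of memory save?*

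**Contribution.** In high dimension, the answer to the first question is no. A deterministic algorithm with $O(m\epsilon^{-2})$ calls needs order $md\log(1/\epsilon)$ bits. With $md$ bits, the exponent of $1/\epsilon$ is at least 3. We know of no earlier lower bound above $m\epsilon^{-2}$ for this class that allows enough memory to store a decision and a scenario.

For the second question, we give an algorithm that stores scenarios at $b$ bits per coordinate. Its randomized version shows that each additional bit saves a factor of 4, until the rate of SGSP is reached. The lower bound has the same dependence on $b$, up to a polynomial factor.

**Table 1.** Memory and oracle calls, with $L=\log(m/\epsilon)$. The lower bounds need the dimensions in Theorem 1, and the last row needs $m\le2^{-20}\epsilon^{-2}$.

| Result | Bits | Calls |
|---|---|---|
| Recomputed scenarios | $O((n+d)L)$ | $O(m\epsilon^{-4})$ |
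| SGSP | $O((n+md)L)$ | $O(m\epsilon^{-2})$ |
| Theorem 2, deterministic | $bmd+O((mn+d)L)$ | $O(m\epsilon^{-2}+m2^{-b}\epsilon^{-3})$ |
| Theorem 2, randomized | $bmd+O((mn+d)L)$ | $O(m\epsilon^{-2}+\sqrt m\,4^{-b}\epsilon^{-3})$ |
| Theorem 1, deterministic | $bmd$ | $\Omega(m\epsilon^{-2}+m\,4^{-b}(1+b)^{-4}\epsilon^{-3})$ |
| Theorem 1, randomized | $bmd$ | $\Omega(m\epsilon^{-2}+\sqrt m\,4^{-b}(1+b)^{-4}\epsilon^{-3})$ |

Our lower bound starts from the chain construction of Woodworth and Srebro (2016), including its insensitive zones and its adaptive assignment of links to components. As in Marsden et al. (2022), progress along the chain requires solving a memory-intensive task repeatedly. Analyzing short time windows separately goes back to Borodin and Cook (1982).

The new difficulty is that worst-case values can be computed to accuracy $\delta$ with $O(\delta^{-2})$ calls. A scenario that costs $\epsilon^{-2}$ calls to find can therefore conceal only an $O(\epsilon)$ part of a constraint. We construct a long chain that fits in such a thin band above a convex function which gives no help in advancing along it. For randomized algorithms, we add a convex threshold gate that forces work on most constraints at every link.

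**Paper structure.** Section 2 gives the model and Section 3 the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. The Appendix contains the remaining proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $[s]_+=\max\{s,0\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B^n$ is its unit ball, and $P_X$ is the projection onto $X$.

## 2. Problem setting and assumptions

### 2.1. Problem class

**Assumption 1.** The sets $X\subseteq\mathbb B^n$ and $Z^i\subseteq\mathbb B^d$ are convex, compact and contain the origin, and $\|c\|\le1$. These data are known to the algorithm.

**Assumption 2.** Each $g_i$ is convex-concave with $|g_i|\le2$ on $X\times Z^i$. An oracle call $(i,x,z)$, with $x\in X$ and $z\in Z^i$, returns $g_i(x,z)$, a subgradient $d_x$ in $x$ and a supergradient $d_z$ in $z$, both of norm at most 1. The oracle is a fixed function and is part of the instance.

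We measure accuracy by the penalty function

$$
\Phi(x)=c^\top x+\frac1m\sum_{i=1}^m[f_i(x)]_+ .
$$

An algorithm has *accuracy* $\epsilon$ on a class if, on every instance, it returns $\hat x\in X$ with $\Phi(\hat x)-\min_X\Phi\le\epsilon$ with probability at least $2/3$.

### 2.2. The lifted Lagrangian

Following Postek and Shtern (2021), put

$$
U^i=\{(\lambda z,\lambda):z\in Z^i,\ 0\le\lambda\le1\},\qquad \tilde g_i(x,(\lambda z,\lambda))=\lambda g_i(x,z).
$$

Then $\tilde g_i$ is convex-concave and $[f_i(x)]_+=\max_{u\in U^i}\tilde g_i(x,u)$. One call at $(x,z)$, with $z=0$ if $\lambda=0$, gives the subgradient $\lambda d_x$ and the supergradient $(d_z,\,g_i(x,z)-z^\top d_z)$. Their norms are at most $1$ and $\sqrt{10}$.

Up to scaling of the objective, $\Phi$ is thus the primal function of the Lagrangian with bounded multipliers to which SGSP is applied. With suitably scaled steps, SGSP has accuracy $\epsilon$ after $O(m\epsilon^{-2})$ calls. Rounding its iterates as in Woodworth and Srebro (2019, Appendix A) gives the memory bound in Table 1.

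### 2.3. Algorithms with bounded memory

We use the model of Woodworth and Srebro (2019). A deterministic $(S,N)$-*algorithm* makes $N$ calls and keeps a state in $\{0,1\}^S$, starting from a fixed state. The $t$-th query is a function of $t$ and the state. The next state is a function of $t$, the state and the answer. The output is a function of the final state. All these functions are arbitrary.

A randomized $(S,N)$-algorithm is a probability distribution over deterministic ones, so random bits are not charged to memory.

## 3. Memory and oracle calls

We state the results here and prove the two theorems in Sections 4 and 5.

### 3.1. Lower bounds

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let*

$$
0<\epsilon\le2^{-10},\qquad n\ge C_0\epsilon^{-4}\log(m/\epsilon),\qquad d\ge C_0\epsilon^{-2}\log(1/\epsilon).\tag{2}
$$

*Suppose an $(S,N)$-algorithm has accuracy $\epsilon$ on all feasible instances satisfying Assumption 2 with $X=\mathbb B^n$, $Z^i=\mathbb B^d$ and $c=0$. Put $b=S/(md)$.*

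*(i) If the algorithm is deterministic, then*

$$
N\ge c_0\left(\frac m{\epsilon^2}+\frac{m\,4^{-b}}{(1+b)^4\epsilon^3}\right).
$$

*(ii) If it is randomized and $m\le2^{-20}\epsilon^{-2}$, then*

$$
N\ge c_0\left(\frac m{\epsilon^2}+\frac{\sqrt m\,4^{-b}}{(1+b)^4\epsilon^3}\right).
$$

**Remark 1 (Slater points).** The bounds persist when a good Slater point is supplied. Our instances have $\min_x\max_if_i(x)=0$ and $f_i\le2$. Consider minimizing $t\in[-1,3]$ subject to $f_i(x)\le t$ for all $i$. The point $(0,3)$ has margin at least 1, and the optimal multipliers sum to 1. If objective error plus total violation is at most $\epsilon$ for this problem, then $\Phi(x)\le\epsilon$.

### 3.2. Sliding with rounded scenarios

Each constraint keeps a local variable $w=(p,y,u)$ in $V^i=X\times\mathbb B^n\times U^i$. Here $p$ is a copy of the decision, $y$ is its multiplier, and $u$ is the lifted scenario. Fix $\rho\ge\sigma\ge1$, and let $D$ multiply the three blocks by $\sigma,\sigma,\rho$.

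A *visit* to constraint $i$ at the decision $x$ starts from $w^0=w$ and makes $K$ calls:

$$
\begin{aligned}
G^s&=\big(\partial_p\tilde g_i(p^s,u^s)-y^s,\ \ p^s-x,\ \ -\partial_u\tilde g_i(p^s,u^s)\big),\\
w^{s+1}&=P_{V^i}\Big(w^s-\tfrac1K(DG^s+w^s-w^0)\Big),\qquad s=0,\dots,K-1,
\end{aligned}
$$

with the derivatives of Section 2.2. It returns $\bar w=\frac1K\sum_{s<K}w^s$ and $w^+=\frac12(w^K+\bar w)$.

Before $w^+$ is stored, its scenario $u^+=(\tilde z,\lambda)$ is *rounded*.

- If $b\ge5$, put $r=2^{5-b}$ and move each coordinate of $\tilde z$ to a neighboring multiple of $r/\sqrt d$. The randomized version does this without bias. The grid point is stored, and the result is projected onto $U^i$ when it is next used.
- If $b<5$, put $r=1$ and reset $u^+$ to zero.

> **SRS: Sliding with Rounded Scenarios**
>
> **Input:** $J,K\in\mathbb N$, $\rho\ge\sigma\ge1$, and $b\ge0$.
>
> **Initialization.** Set $a_1=0$ and $w_{i,1}=0$ for $i\in[m]$.
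>
> **General step:** For $t\in[J]$:
>
> 1. Set $\pi_t=c+\frac1m\sum_iy_{i,t}$ and $x_t=P_X(a_t-\pi_t/(2\sigma))$.
> 2. Let $I_t=[m]$ (deterministic version), or let $I_t$ be one uniformly random index (randomized version).
> 3. Visit each $i\in I_t$ at $x_t$, obtaining $\bar w_{i,t}$ and $w^+_{i,t}$. Round $w^+_{i,t}$ to get $w_{i,t+1}$. Leave the other constraints unchanged.
> 4. Set $\hat\pi_t=\pi_t+\frac1{|I_t|}\sum_{i\in I_t}(\bar y_{i,t}-y_{i,t})$ and $a_{t+1}=P_X(a_t-\hat\pi_t/(2\sigma))$.
>
> **Output:** $\bar x=\frac1J\sum_tx_t$.

SRS combines the sliding of Lan et al. (2020), the optimistic step of Rakhlin and Sridharan (2013), and random dual updates as in Chambolle et al. (2018). Unbiased rounding is standard in quantized optimization (Alistarh et al. 2017).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$ and $b\ge0$. Accuracy $\epsilon$ is attained*

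*(i) deterministically, with $bmd+O((mn+d)\log(m/\epsilon))$ bits and $O(m\epsilon^{-2}+m2^{-b}\epsilon^{-3})$ calls;*

*(ii) with randomization, with the same memory and $O(m\epsilon^{-2}+\sqrt m\,4^{-b}\epsilon^{-3})$ calls;*

*(iii) deterministically, with $O((n/\epsilon+d)\log(m/\epsilon))$ bits and $O(m\epsilon^{-3})$ calls.*

### 3.3. Consequences

**Corollary 1.** *Under (2), a deterministic algorithm with accuracy $\epsilon$ and $O(m\epsilon^{-2})$ calls has*

$$
S\ge md\Big(\tfrac12\log_2\tfrac1\epsilon-O\big(\log\log\tfrac1\epsilon\big)\Big).
$$

*If $m$ is also polynomially bounded in $1/\epsilon$, then as $\epsilon\to0$ the memory of SGSP is optimal among such algorithms up to a constant factor.*

*Proof.* Theorem 1(i) gives $4^b(1+b)^4=\Omega(1/\epsilon)$, which implies the first claim. The instances $g_i(x,z)=\|x-x^*\|$ give $S=\Omega(n\log(1/\epsilon))$, because the possible outputs must form an $\epsilon$-net of $\mathbb B^n$ (Woodworth and Srebro 2019, Appendix C). ∎

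**Corollary 2.** *Assume (2), $d\ge Cn\log(m/\epsilon)$ and $m\ge C\log(m/\epsilon)$, where $C$ is a sufficiently large absolute constant. Then the deterministic complexity with $md$ bits is $\Theta(m\epsilon^{-3})$. If also $m\le2^{-20}\epsilon^{-2}$, then for every $b\ge1$ the randomized complexity with $bmd$ bits is*

$$
m\epsilon^{-2}+\sqrt m\,4^{-b}\epsilon^{-3},
$$

*up to a factor $O((1+b)^4)$.*

*Proof.* The overhead in Theorem 2 is at most $md$. Apply parts (i) and (ii) with $b-1$ and compare with Theorem 1. ∎

By Theorem 2(iii), the deterministic statement also holds under (2) when $n=d$ and $m\ge C\epsilon^{-1}\log(m/\epsilon)$.

## 4. Proof of the lower bounds

We use two versions of one construction. Version D is for deterministic algorithms and has $\mu=1$. Version R is for randomized algorithms and has $\mu=m$. In both cases $\epsilon\sqrt\mu\le2^{-10}$. For a parameter $\beta\ge4$, put

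$$
W=8\beta\epsilon,\qquad k=m-\lfloor m/\beta\rfloor,\qquad \eta=\frac{m-k+1}m\in(1/\beta,1],
$$

$$
M=\lfloor(2^{\beta+1}W)^{-2}\rfloor,\qquad Q=\lfloor mM/\beta\rfloor .
$$

Assume $M\ge1$, and let $T$ be an integer with $1\le T\le1/(12\sqrt\mu\,W)$. We will force the algorithm through $T$ stages. Each stage requires finding good scenarios for $k$ constraints, which takes more than $Q$ calls.

### 4.1. A chain in a thin band

Put

$$
h=\frac1{2\sqrt{\mu T}},\qquad \tau=\frac{\eta h}{10T},\qquad \kappa=\frac W{2h}\le\frac1{12\sqrt T}.
$$

The instance contains orthonormal *hidden vectors* in $T$ layers. Layer $j$ consists of $v_j$ in version D, and of $v_j,v_{j,1},\dots,v_{j,m}$ in version R. Write $\xi_j=v_j^\top x$ and $\xi_{j,i}=v_{j,i}^\top x$, with the constants $\xi_0=h$ and $\xi_{T+1}=0$.

The convex function $\varphi(s,t)=[\max\{s,\tau\}-t-2\tau]_+$ satisfies

$$
\varphi(s,t)\ge[s-t-2\tau]_+,\qquad \varphi(s,t)\ge-t-\tau.\tag{3}
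$$

It does not depend on $s$ for $s\le\tau$, and it vanishes if in addition $t\ge-\tau$. Define

$$
B^0=\sum_{j=1}^{T+1}\varphi(\xi_j,\xi_{j-1}).
$$

**Version D.** Given *owner sets* $O_j\subseteq[m]$ of size $\eta m$, put

$$
A_i=\kappa\sum_{j:\,i\in O_j}[\xi_{j-1}-\xi_j-2\tau]_+,\qquad B_i=\kappa B^0 .
$$

**Version R.** Put

$$
A_i=\kappa\sum_{j=1}^T[\xi_{j-1}-\xi_{j,i}-2\tau]_+,\qquad B_i=\kappa\Big(B^0+\sum_{j=1}^T\varphi(\xi_j,\xi_{j,i})+\sum_{j=1}^T\Gamma_j\Big),
$$

where the threshold gate is

$$
\Gamma_j=\max\Big\{\frac1m\sum_{i=1}^m\varphi(\xi_{j,i},\xi_{j-1}),\ \ \frac1m\sum_{i=1}^m\xi_{j,i}-(1-\eta)\xi_{j-1}-\eta\xi_j-2\tau\Big\}.
$$

In both versions, let $F_i=\max\{A_i,B_i\}$.

**Lemma 1.** *The functions $B_i$ and $F_i$ are convex, nonnegative and 1-Lipschitz. Moreover:*

*(a) all $F_i$ vanish at a common point of $\mathbb B^n$;*

*(b) $B_i\le F_i\le B_i+W$ everywhere;*

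*(c) if $\xi_T\le\tau$, then $\frac1m\sum_iF_i(x)>\epsilon$.*

*Proof.* Convexity and nonnegativity are immediate. Before scaling by $\kappa$, each of $A_i,B_i$ has at most three terms with index $j$. A subgradient of such a term is a combination of vectors from layers $j-1$ and $j$, with coefficients of $\ell_1$ norm at most 2. Each layer therefore contributes a vector of norm at most 12, and the Lipschitz constant is at most $12\kappa\sqrt T\le1$.

(a) Take $h$ times the sum of all hidden vectors. There are at most $2\mu T$ of them, so this point lies in $\mathbb B^n$. Every term vanishes there.

(b) By (3),

$$
[\xi_{j-1}-\xi_j]_+=\xi_{j-1}-\xi_j+[\xi_j-\xi_{j-1}]_+\le\xi_{j-1}-\xi_j+\varphi(\xi_j,\xi_{j-1})+2\tau,
$$

and $-\xi_T\le\varphi(0,\xi_T)+\tau$. Summing gives

$$
\sum_{j=1}^T[\xi_{j-1}-\xi_j]_+\le B^0+h+(2T+1)\tau\le B^0+2h.
$$

Since $2h\kappa=W$, this proves (b) in version D. In version R, use also

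$$
[\xi_{j-1}-\xi_{j,i}-2\tau]_+\le[\xi_{j-1}-\xi_j]_++\varphi(\xi_j,\xi_{j,i}).
$$

(c) In version D, each link belongs to $\eta m$ constraints, so the average of the $A_i$ is at least $\kappa\eta(h-\xi_T-2T\tau)$. In version R, add the second entries of the gates to the average of the $A_i$. The $\xi_{j,i}$ cancel. In both versions we obtain

$$
\frac1m\sum_i(A_i+B_i)\ge\kappa\big(\eta(h-\xi_T)-4T\tau\big)\ge\kappa\eta h/2 .
$$

The average of the $F_i$ is therefore at least $\kappa\eta h/4=\eta\beta\epsilon>\epsilon$. ∎

The next lemma shows that the lower function $B_i$ does not help the algorithm to advance.

**Lemma 2.** *Let $\mathcal H$ consist of $v_j$, all layers after $j$ and, in version R, all but at most $k-1$ of the vectors $v_{j,i}$. Suppose $|v^\top x|<\tau$ for all $v\in\mathcal H$. Then, in a neighborhood of $x$, the terms of $A_i$ with index greater than $j$ vanish, and $B_i$ is unchanged if any vectors of $\mathcal H$ are replaced by zero.*

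*Proof.* The hypothesis holds near $x$ and is preserved by the replacement. The claim about $A_i$ follows at once.

A vector of $\mathcal H$ has no effect in the first argument of $\varphi$. Whenever one occurs in the second argument, the first argument also comes from $\mathcal H$ or equals $\xi_{T+1}=0$. Such a term vanishes.

It remains to check that each gate $\Gamma_l$ with $l\ge j$ equals its first entry. Choose a set $I$ of size $k-1=(1-\eta)m$ that contains every $i$ with $\xi_{l,i}>\tau$. By (3), the second entry is

$$
\begin{aligned}
&\frac1m\sum_{i\in I}(\xi_{l,i}-\xi_{l-1})+\frac1m\sum_{i\notin I}\xi_{l,i}-\eta\xi_l-2\tau\\
&\qquad\le\frac1m\sum_{i=1}^m\varphi(\xi_{l,i},\xi_{l-1})+2(1-\eta)\tau+\eta\tau+\eta\tau-2\tau .
\end{aligned}
$$

The right-hand side is the first entry. ∎

### 4.2. Hiding the band behind a scenario

Take $M$ disjoint blocks $z^{(1)},\dots,z^{(M)}$ of $d_0=\lfloor d/M\rfloor$ coordinates of $z$. Let $\mathcal C$ be a maximal subset of $M^{-1/2}\mathbb B^{d_0}$ with pairwise distances at least $2W$. Balls of radius $2W$ around its points cover $M^{-1/2}\mathbb B^{d_0}$, so

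$$
|\mathcal C|\ge(2W\sqrt M)^{-d_0}\ge2^{\beta d_0}.\tag{4}
$$

Each constraint has a *key* $\zeta_i\in\mathcal C^M$, viewed as a point of $\mathbb B^d$. Define

$$
\psi_i(z)=1-\frac1W\max_{l\in[M]}\|z^{(l)}-\zeta_i^{(l)}\|,
$$

$$
g_i(x,z)=B_i(x)+\min\big\{W\psi_i(z),\ (F_i(x)-B_i(x))\,\psi_i(z)\big\}.
$$

By Lemma 1(b), both multipliers of the concave function $\psi_i$ lie in $[0,W]$. Hence $g_i$ is concave and 1-Lipschitz in $z$. The same lemma gives

$$
g_i=\begin{cases}B_i+W\psi_i,&\psi_i\le0,\\(1-\psi_i)B_i+\psi_iF_i,&0<\psi_i\le1.\end{cases}\tag{5}
$$

Thus $g_i$ is convex and 1-Lipschitz in $x$. Since $\psi_i(\zeta_i)=1$, we have $f_i=F_i$. Lemma 1(a) shows that the instance is feasible and that $F_i\le2$ on $\mathbb B^n$. Together with $W\psi_i\ge-2$, this gives $|g_i|\le2$.

The oracle returns the subgradient in $x$ of least norm. For the supergradient in $z$, it differentiates the applicable line of (5) through the first block $l$ attaining the maximum in $\psi_i$. It uses the zero vector if that maximum is zero. Assumption 2 holds.

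We say that a call *opens* constraint $i$ if $\psi_i(z)>0$. The construction has three properties.

- An answer depends on the keys only through one pair $(l,\zeta_i^{(l)})$.
- An opening query determines the whole key, since each of its blocks is at distance less than $W$ from the corresponding block of $\zeta_i$.
- An answer depends on the chain only through $B_i$ near $x$ and, if the call opens $i$, through $A_i$ near $x$.

**Lemma 3.** *Fix the functions $A_i,B_i$ and a deterministic $(S,N)$-algorithm with $S\le(\beta-4)md$. Let $d\ge\beta M$, and draw the keys independently and uniformly. The probability that some window of at most $Q$ consecutive calls opens $k$ different constraints is at most $NM^Q2^{-md}$. For windows beginning with the first call, the bound holds for every $S$.*

*Proof.* If such a window exists, describe the keys by the following data:

1. the starting time of the window and the state at that time;
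2. the pair $(l,\zeta_i^{(l)})$ used in each call of the window, padded to $Q$ pairs;
3. the keys of the constraints other than the first $k$ opened in the window.

The first two items determine all queries and answers in the window. They also determine the values of $\psi_i$, and hence which calls are opening. They therefore determine $k$ keys, and the third item supplies the others. The probability is at most

$$
N2^S(M|\mathcal C|)^Q\,|\mathcal C|^{-kM}.
$$

We have $kM-Q\ge mM(1-2/\beta)$ and $Md_0\ge d(1-1/\beta)$. By (4),

$$
(kM-Q)\log_2|\mathcal C|\ge md(\beta-2)(1-1/\beta)\ge md(\beta-3)\ge S+md .
$$

This proves the bound. For a window beginning with the first call, the state is known and the factor $2^S$ is absent. ∎

### 4.3. Counting stages

**Proposition 1.** *Assume (2), and suppose that $S\le(\beta-4)md$ or $T=1$. Then an algorithm with accuracy $\epsilon$ has $N\ge T(Q+1)$. Here the algorithm is deterministic in version D and may be randomized in version R.*

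*Proof.* Suppose $N<T(Q+1)$, so that $N\le m\epsilon^{-3}$. Fix the algorithm's random bits, if any. Draw the keys uniformly. Give each hidden vector its own block of $n_0=\lfloor n/(2\mu T)\rfloor$ coordinates, with independent uniform entries $\pm n_0^{-1/2}$.

**An auxiliary run.** Start in stage 1 with no vector revealed. In stage $j\le T$, let $I$ be the set of constraints opened during this stage. After receiving a query $(i,x,z)$, proceed as follows.

1. If it opens $i$, add $i$ to $I$. In version R, also reveal $v_{j,i}$.
2. If now $|I|=k$, reveal all of layer $j$ and let the next call begin stage $j+1$. In version D, also set $O_j=([m]\setminus I)\cup\{i\}$.
3. Answer with all unrevealed vectors replaced by zero. In version D, omit links whose owner sets have not been fixed.

After stage $T$, answer according to the complete instance. If the run ends earlier, choose the remaining owner sets arbitrarily, with the owner set of the current stage disjoint from $I$. This is possible because $|I|\le k-1$.

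**Unrevealed vectors have small inner products.** Conditional on the keys and the vectors revealed before a call, its query is fixed and the other vectors remain independent and uniform. The same holds for the output. Let $\mathcal E_1$ be the event that $|v^\top x|<\tau$ for every query or output $x$ and every $v$ unrevealed when $x$ was chosen. Our parameters satisfy

$$
n_0\tau^2\ge\frac n{1600\beta^2\mu^2T^4}\ge n\epsilon^4 .
$$

By Hoeffding's inequality and (2), $\mathcal E_1$ fails with probability at most $4\mu T(N+1)e^{-n\epsilon^4/2}\le0.1$.

**On $\mathcal E_1$ the auxiliary run is the true run.** Consider a call in stage $j$, and apply Lemma 2 to the vectors unrevealed before it. Near the query, the true and auxiliary versions of $B_i$ agree. In both, the terms of $A_i$ after index $j$ vanish. The terms before index $j$ involve only revealed data.

The term of index $j$ matters only if the call opens $i$. In version R, the vector $v_{j,i}$ has then been revealed. In version D, either $i\notin O_j$, or this call completes the stage and reveals $v_j$. So the answers agree in every case.

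**Stages are long.** Let $\mathcal E_2$ be the event that the true run has no window of the kind described in Lemma 3. If $T=1$, consider only windows beginning with the first call. In version D, require this for each of the at most $2^{mT}$ families of owner sets.

We have $\beta M\le\epsilon^{-2}$, $Q\le m\epsilon^{-2}$ and $T\le\epsilon^{-1}$. Condition on the hidden vectors and apply Lemma 3. By (2), $\mathcal E_2$ fails with probability at most $2^{mT}NM^Q2^{-md}\le0.1$.

On $\mathcal E_1\cap\mathcal E_2$, every completed stage takes at least $Q+1$ calls. Hence $v_T$ is unrevealed at the end, and the output satisfies $\xi_T<\tau$. Lemma 1 gives $\Phi(\hat x)>\epsilon$, whereas $\min\Phi=0$.

In version D, this yields an instance on which the algorithm fails. In version R, the distribution of the instance does not depend on the algorithm's random bits. Averaging over them yields an instance with failure probability at least $0.8$. ∎

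*Proof of Theorem 1.* First take $\beta=4$ and $T=1$. These are admissible because $\epsilon\sqrt\mu\le2^{-10}$. Proposition 1 gives $N>mM/4=\Omega(m\epsilon^{-2})$.

Next take $\beta=b+4$ and $T=\lfloor1/(96\sqrt\mu\,\beta\epsilon)\rfloor$. If $T\ge1$ and $M\ge1$, then

$$
N\ge\frac{TmM}\beta=\Omega\left(\frac m{\sqrt\mu}\cdot\frac{4^{-b}}{(1+b)^4\epsilon^3}\right).
$$

If $T=0$ or $M=0$, the expression in parentheses is $O(m\epsilon^{-2})$, so the first bound covers it. Combining the two bounds proves the theorem. ∎

## 5. Convergence results

Let $x^*$ minimize $\Phi$, and use the inner product whose norm is

$$
\|w\|_\circ^2=\frac{\|p\|^2+\|y\|^2}\sigma+\frac{\|u\|^2}\rho .
$$

On $V^i$ we have $\|w\|_\circ^2\le4/\sigma$. For $\bar x\in X$, let $u_i'$ maximize $\tilde g_i(\bar x,\cdot)$. Let $y_i'\in\mathbb B^n$ be a subgradient of $\tilde g_i(\cdot,u_i')$ at $\bar x$, and put $w_i'=(x^*,y_i',u_i')$.

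**Lemma 4.** *For a visit to constraint $i$ at $x$, put $R=\|w^+-\bar w\|_\circ^2+\|\bar w-w\|_\circ^2$. For every $\bar x\in X$,*

$$
\begin{aligned}
&[f_i(\bar x)]_+-[f_i(x^*)]_++y_i'^\top(x-\bar x)-\bar y^\top(x-x^*)\\
&\qquad\le\|w-w_i'\|_\circ^2-\|w^+-w_i'\|_\circ^2-\frac R2+\frac{41\rho}K .
\end{aligned}
$$

The proof is in the Appendix.

*Proof of Theorem 2.* We first keep all quantities except the rounded scenarios exact. For the analysis, define $\bar w_{i,t}$, $w^+_{i,t}$ and $R_{i,t}$ for every $i$, whether or not it is visited. They are determined before $I_t$ is drawn.

**A common estimate.** Put $\gamma=1/(2\sigma)$. The two projections in a round give

$$
\begin{aligned}
2\gamma\hat\pi_t^\top(a_{t+1}-x^*)&\le\|a_t-x^*\|^2-\|a_{t+1}-x^*\|^2-\|a_t-a_{t+1}\|^2,\\
2\gamma\pi_t^\top(x_t-a_{t+1})&\le\|a_t-a_{t+1}\|^2-\|x_t-a_{t+1}\|^2 .
\end{aligned}
$$

Add these, apply Young's inequality to $(\hat\pi_t-\pi_t)^\top(x_t-a_{t+1})$, and sum over $t$:

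$$
\sum_t\hat\pi_t^\top(x_t-x^*)\le\sigma+\frac1{4\sigma}\sum_t\|\hat\pi_t-\pi_t\|^2 .
$$

Given the past, $\hat\pi_t$ has mean $c+\frac1m\sum_i\bar y_{i,t}$, and $\|\hat\pi_t-\pi_t\|^2$ has mean at most $\frac\sigma m\sum_iR_{i,t}$.

Now apply Lemma 4 with the output $\bar x$, average over $i$, and sum over $t$. The terms $y_i'^\top(x_t-\bar x)$ sum to zero. Adding the preceding estimate gives

$$
J\,\mathbb E[\Phi(\bar x)-\Phi(x^*)]\le\sigma+\frac{41J\rho}K+\frac1m\sum_i\mathbb E\,\Theta_i,\tag{6}
$$

where

$$
\Theta_i=\sum_t\Big(\|w_{i,t}-w_i'\|_\circ^2-\|w^+_{i,t}-w_i'\|_\circ^2-\tfrac14R_{i,t}\Big).
$$

**Part (i).** Rounding or resetting increases $\|w^+-w_i'\|_\circ^2$ by at most $7r/\rho$. Telescoping gives $\Theta_i\le4/\sigma+7Jr/\rho$. Choose

$$
\sigma=1,\qquad J=\lceil1/\epsilon\rceil,\qquad \rho=1+r/\epsilon,\qquad K=\lceil\rho/\epsilon\rceil .
$$

By (6), the error is at most $53\epsilon$. The number of calls is $mJK=O(m\epsilon^{-2}+mr\epsilon^{-3})$.

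**Part (ii).** The comparator $w_i'$ depends on the entire run, so it must be separated from the sampling noise. Alacaoglu et al. (2022) treat the same issue for stochastic primal-dual methods.

Fix $i$ and omit it from the notation. Suppose first that $b\ge5$. Let $\chi_t$ indicate that $i$ is visited, let $e_t$ be the rounding error before projection, and put

$$
\Delta_t=w_t^+-w_t,\qquad \phi(w)=\|w-w'\|_\circ^2 .
$$

The error $e_t$ has conditional mean zero and satisfies $\|e_t\|_\circ^2\le r^2/\rho$. Nonexpansiveness of the projection gives

$$
\chi_t[\phi(w_t)-\phi(w_t^+)]\le\phi(w_t)-\phi(w_{t+1})+\chi_t\big[2\langle e_t,w_t^+-w'\rangle_\circ+\|e_t\|_\circ^2\big].
$$

Multiply by $m$. To both sides, add $(1-m\chi_t)$ times

$$
\phi(w_t)-\phi(w_t^+)=\|w_t\|_\circ^2-\|w_t^+\|_\circ^2+2\langle\Delta_t,w'\rangle_\circ .
$$

Sum over $t$ and take expectations. The terms $(1-m\chi_t)(\|w_t\|_\circ^2-\|w_t^+\|_\circ^2)$ and $\chi_t\langle e_t,w_t^+\rangle_\circ$ have mean zero. Hence

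$$
\mathbb E\sum_t[\phi(w_t)-\phi(w_t^+)]\le\frac{4m}\sigma+\frac{Jr^2}\rho+2\,\mathbb E\langle\Xi,w'\rangle_\circ,
$$

where $\Xi=\sum_t[(1-m\chi_t)\Delta_t-m\chi_te_t]$. The summands of $\Xi$ are martingale differences, and $\|\Delta_t\|_\circ^2\le2R_t$. Therefore

$$
\mathbb E\|\Xi\|_\circ^2\le2m\sum_t\mathbb ER_t+\frac{mJr^2}\rho .
$$

Using $2\langle\Xi,w'\rangle_\circ\le\|\Xi\|_\circ^2/(8m)+32m/\sigma$, we obtain

$$
\mathbb E\,\Theta_i\le\frac{36m}\sigma+\frac{2Jr^2}\rho.\tag{7}
$$

If $b<5$, resetting increases $\phi$ by at most $2/\rho$. The same calculation with $e_t=0$ and the extra term $2\chi_t/\rho$ gives (7) with $r=1$.

Choose

$$
\sigma=\sqrt m,\qquad J=\lceil\sqrt m/\epsilon\rceil,\qquad \rho=\sqrt m+r^2/\epsilon,\qquad K=\lceil\rho/\epsilon\rceil .
$$

By (6) and (7), the expected error is at most $80\epsilon$. The number of calls is $JK=O(m\epsilon^{-2}+\sqrt m\,r^2\epsilon^{-3})$.

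In both parts $r=O(2^{-b})$. Rescaling $\epsilon$, with Markov's inequality in part (ii), gives the claimed numbers of calls. The Appendix verifies the memory bound.

**Part (iii).** Run the deterministic version without the coarse rounding of scenarios, with $\sigma=\rho=1$ and $J=K=\lceil1/\epsilon\rceil$. The estimate of part (i) holds with $r=0$.

The vector $w_{i,t}$ is determined by $x_1,\dots,x_{t-1}$ and the oracle for $g_i$. Store these decisions instead of the local variables. Whenever $w_{i,t}$ is needed, recompute it with at most $JK$ calls. The total is $O(mJ^2K)=O(m\epsilon^{-3})$ calls, and only $O(Jn+d)$ numbers are stored. The precision argument in the Appendix applies unchanged. ∎

## 6. Conclusions

For Lipschitz convex-concave constraints in high dimension, a deterministic algorithm can match the rate of SGSP only by using as much memory as the lifted variable occupies, up to a constant factor. Under the conditions of Corollary 2, we have also determined the full randomized trade-off up to a polynomial in $b$.

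The result does not extend to biaffine constraints with bounded coupling matrices. There one call reveals all of $g_i(x,\cdot)$, and the smoothing method of Nesterov (2005) attains the $O(1/\epsilon)$ rate without storing scenarios.

Three questions remain open. For deterministic algorithms and growing $b$, our bounds leave a gap between $4^{-b}$ and $2^{-b}$. With memory for only a constant number of decisions and scenarios, the deterministic complexity lies between $m\epsilon^{-3}$ and $m\epsilon^{-4}$. Finally, our lower bounds do not cover dimensions below those in (2).

## Appendix. Proofs

**Proof of Lemma 4.** The blocks of $G^s$ have norms at most $2$, $2$ and $\sqrt{10}$. Thus $H^s=DG^s+w^s-w$ satisfies

$$
\|H^s\|_\circ\le\sqrt{18\rho}+4/\sqrt\sigma\le9\sqrt\rho .
$$

Since $V^i$ is a product, $P_{V^i}$ is also the projection in $\|\cdot\|_\circ$. Summing the inequalities for the projected steps gives

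$$
\frac1K\sum_s\langle H^s,w^s-w_i'\rangle_\circ\le\tfrac12\|w-w_i'\|_\circ^2-\tfrac12\|w^K-w_i'\|_\circ^2+\frac{41\rho}K .
$$

By the three-point identity and Jensen's inequality,

$$
\frac1K\sum_s\langle w^s-w,w^s-w_i'\rangle_\circ\ge\tfrac12\big(\|\bar w-w\|_\circ^2+\|\bar w-w_i'\|_\circ^2-\|w-w_i'\|_\circ^2\big).
$$

Also,

$$
\tfrac12\|w^K-w_i'\|_\circ^2+\tfrac12\|\bar w-w_i'\|_\circ^2=\|w^+-w_i'\|_\circ^2+\|w^+-\bar w\|_\circ^2 .
$$

Together these show that $\frac1K\sum_s(G^s)^\top(w^s-w_i')$ is at most the right-hand side in the lemma. On the other hand, convexity and concavity give

$$
\begin{aligned}
(G^s)^\top(w^s-w_i')&\ge\tilde g_i(p^s,u_i')+y_i'^\top(x-p^s)-\tilde g_i(x^*,u^s)-(y^s)^\top(x-x^*)\\
&\ge[f_i(\bar x)]_++y_i'^\top(x-\bar x)-[f_i(x^*)]_+-(y^s)^\top(x-x^*).
\end{aligned}
$$

Averaging over $s$ completes the proof. ∎

**Memory in Theorem 2.** For $b\ge5$, a rounded scenario is a point of $(r/\sqrt d)\mathbb Z^d$ with norm at most $1+r$. The grid cubes centered at these points are disjoint and lie in the ball of radius $5/2$. Since $\operatorname{vol}(\mathbb B^d)\le(2\pi e/d)^{d/2}$, there are at most $(11/r)^d\le2^{bd-1}$ such points. Each therefore takes at most $bd$ bits. For $b<5$, no scenario is stored between visits.

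The remaining data are the $p_i,y_i,\lambda_i$ and a fixed number of iterates and running sums, for $O(mn+d)$ numbers in total. After each update, replace each of these vectors by a nearest point of a $\delta$-net of its domain. The domains have diameter polynomial in $m/\epsilon$, so this costs $O(\log(m/(\epsilon\delta)))$ bits per number.

Oracle answers enter the analysis only through subgradient inequalities at the points actually queried, and these remain exact. The other estimates involve linear and quadratic expressions in the stored vectors. Both their number and their coefficients are polynomial in $m/\epsilon$. Since $\Phi$ is 2-Lipschitz, the total additional error, including that of rounding the output, is at most $\delta\operatorname{poly}(m/\epsilon)$. Taking $\delta$ to be a sufficiently large fixed power of $\epsilon/m$ makes it at most $\epsilon$. ∎
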